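# Log-Spline Conditional Models with Few Covariates per Record

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_M$ and $Y$ take values in $[0,1]$ and have a joint density whose logarithm is bounded. Suppose the log conditional density of $Y$ is a sum of functions $h_j(x_j,y)$ of Hölder smoothness $p$ plus a normalizing function, the density of the covariates being unknown. Each record contains $Y$ and $k$ covariates, and all sets of $k$ covariates occur. The conditional density is shown to be identifiable if and only if either $M\le 2k-1$, or $k\ge2$ and $p\ge 1/(2k-1)$. When $k\ge2$ and $M\ge2k$, it can be estimated at a polynomial rate, uniformly over Hölder balls, if and only if $p>1/(2k-1)$. When $p>1$, two covariates per record give the optimal $L_2$ rate for complete records. More generally, for a correctly specified model with several responses, components of at most $d$ variables and $p>1$, an explicit spline estimate attains the rate $n^{-p/(2p+d)}$ from suitably chosen records of at most $2d-1$ variables.

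*AMS 2020 subject classifications.* Primary 62G07; secondary 62G20, 62D10.

*Key words and phrases.* Conditional density, missing covariates, identifiability, polynomial splines, Padé approximation, lacunary series.

## 1. Introduction

Consider a response $Y$ and covariates $\mathbf X=(X_1,\dots,X_M)$ whose log conditional density or probability function has the form

$$\varphi(y\mid\mathbf x)=h_1(x_1,y)+\cdots+h_M(x_M,y)-c(\mathbf x),\tag{1}$$

where $c$ is the normalizing function. This is the case $d=2$ of the models of Stone (1991), who obtained a rate of convergence that does not depend on $M$. Each record in his sample contains all $M$ covariates. In split questionnaires and pooled studies, a record contains only a few. Since each $h_j$ involves one covariate, it is natural to ask whether the number of covariates per record can also be kept independent of $M$.

For additive regression the answer is affirmative, because the normal equations involve only two covariates at a time. In (1), however, $c$ involves every covariate and the distribution of $\mathbf X$ is unrestricted. Averaging over an unobserved covariate destroys the form of the model.

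Suppose first that all variables take the values $\pm1$. Let $X_1,X_2,X_3$ be conditionally independent given $Y$, with $E(X_j\mid Y)=Y/2$, and set

$$W=X_1+X_2+X_3-4X_1X_2X_3.$$

Then $E(W\mid X_j,Y)=Y$ for each $j$. Adjoin a covariate $X_4$ whose conditional mean given the other variables is either $W/10$ or $Y/10$. Both choices satisfy (1), and they give the same distribution to $Y$ and any two covariates. Yet $X_4$ affects $\varphi$ under the second choice and not under the first. Here $W$ is the multilinear majority function of $2X_1,2X_2,2X_3$. The majority of $2k-1$ variables defeats records of $k$ covariates in the same way.

Suppose instead that $Y$ is continuous and that $h=\sum_jh_j$ is differentiable in $y$. The joint density $f$ then satisfies

$$\partial f/\partial y=f\,\partial h/\partial y.\tag{2}$$

For fixed $y$, (2) is an additive regression problem for $\partial h/\partial y$, so two covariates per record are enough, however large $M$ may be.

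Thus the smoothness of $h$ in the response determines how many covariates must be seen together. The purpose of this paper is to find the exact relation for the model (1), and to show that for smooth, correctly specified models short records cost nothing in the rate of convergence.

## 2. Statement of Results

Let $\mathbf X$ and $\mathbf Y$ range over $\mathscr X=[0,1]^M$ and $\mathscr Y=[0,1]^N$, and let $\|\cdot\|$ be the $L_2$ norm for Lebesgue measure. Write $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. Let $\|g\|_{(p)}$ be the largest of the sup norms of the derivatives of $g$ of order at most $m$ and the $\beta$-Hölder constants of those of order $m$.

Let $\mathscr S$ be a nonempty collection of subsets of the $M+N$ variables, each containing a response, and set $d=\max_{s\in\mathscr S}\#(s)$.

**CONDITION 1.** The joint density is $f(\mathbf x,\mathbf y)=w(\mathbf x)\exp h(\mathbf x,\mathbf y)$, where $\log w$ is bounded and measurable, $h=\sum_{s\in\mathscr S}h_s$, the function $h_s$ involves only the variables in $s$, and $\|h_s\|_{(p)}<\infty$.

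Let $\mathscr F_p$ be the class of such densities. For $K>0$, let $\mathscr F_p(K)$ be the subclass in which $|\log w|\le K$ and $\|h_s\|_{(p)}\le K$ for all $s$. The log conditional density is $\varphi=h-c(\cdot\,;h)$, where $c(\mathbf x;h)=\log\int\exp h(\mathbf x,\mathbf y)\,d\mathbf y$.

**CONDITION 2.** The model is (1); that is, $N=1$ and $\mathscr S$ consists of the $M$ pairs $\{x_j,y\}$.

A *design* is a collection $\mathscr O$ of subsets of $\{1,\dots,M\}$ that covers this set. It *identifies* $\varphi$ in $\mathscr F_p$ if any two densities in $\mathscr F_p$ that give the same distribution to $(\mathbf X_S,Y)$ for every $S\in\mathscr O$ have the same $\varphi$. Let $\mathscr O_k$ consist of all sets of size $k$.

**THEOREM 1.** *Suppose Condition 2 holds, $1\le k\le M$ and $p>0$. Then $\mathscr O_k$ identifies $\varphi$ in $\mathscr F_p$ if and only if*

$$M\le2k-1,\qquad\text{or}\qquad k\ge2\ \text{ and }\ p\ge\frac1{2k-1}.$$

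In particular, for $M\ge4$, pairs of covariates suffice exactly when $p\ge1/3$. In the counterexamples, the data cannot even reveal whether a given covariate affects $\varphi$. The same proofs give the following result for arbitrary designs.

**THEOREM 2.** *Suppose Condition 2 holds, and let $\mathscr O$ be a design.*

(i) *For $p\ge1/3$, $\mathscr O$ identifies $\varphi$ in $\mathscr F_p$ if and only if every two indices lie in a common member of $\mathscr O$.*

(ii) *The design identifies $\varphi$ in $\mathscr F_p$ for every $p>0$ if and only if each index lies in two members of $\mathscr O$, possibly equal, whose union is $\{1,\dots,M\}$.*

The next theorem allows general $N$ and $\mathscr S$.

**CONDITION 3.** Whenever $s,s'\in\mathscr S$ (possibly equal) have a response in common, a random sample of size $n$ of the variables in $s\cup s'$ is available.

**THEOREM 3.** *Suppose $p>1$ and Condition 3 holds. There is an estimate $\hat\varphi$, depending on $p$ and $K$, such that*

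$$\|\hat\varphi-\varphi\|=O_P\big(n^{-p/(2p+d)}\big)$$

*uniformly over $\mathscr F_p(K)$.*

No record in Condition 3 has more than $2d-1$ variables. The rate is the optimal one for complete records [see Stone (1982, 1991)]. For $d\ge2$, the assumption $p>1$ is implied by the assumption $p>d/2$ of Stone (1991). On the other hand, that paper allows the model to be misspecified, and Theorem 3 does not.

Near the threshold of Theorem 1, the optimal exponent is of the order of $(2k-1)p-1$.

**THEOREM 4.** *Suppose Condition 2 holds, $k\ge2$ and $M\ge2k$, and set $L=2k-1$. Let the data be independent random samples of size $n$ of $(\mathbf X_S,Y)$, $S\in\mathscr O_k$.*

(i) *If $1/L<p\le1$, there is an estimate such that, uniformly over $\mathscr F_p(K)$,*

$$\|\hat\varphi-\varphi\|=O_P\big(n^{-(Lp-1)/[4L(k+2)]}\big).$$

(ii) *If $1/L\le p<1/(k-1)$ and $\gamma>(Lp-1)/(2kp)$, then*

$$\liminf_{n\to\infty}\ \inf_{\hat\varphi}\ \sup_{f\in\mathscr F_p(K)}P_f\big(\|\hat\varphi-\varphi\|\ge n^{-\gamma}\big)\ge\tfrac12 .$$

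Thus at $p=1/L$ the function $\varphi$ is identifiable but cannot be estimated uniformly at any polynomial rate. The rate $n^{-p/(2p+2)}$ is unattainable whenever $p<\sqrt{k/(k-1)}-1$. The exact optimal rate for $1/L\le p\le1$ is not determined here.

The spline theory of Stone (1991, 1994) and Huang (2001) concerns complete records. The role of bivariate marginals in additive regression is explicit in Mammen, Linton and Nielsen (1999). Equation (2) underlies the score matching method of Hyvärinen (2005), and the estimate in Theorem 3 solves an integrated form of its normal equations. Givens, Liu and Reeve (2025) adapt score matching to incomplete data, but they model the whole joint density and assume identifiability.

Learning from a few attributes per example goes back to Ben-David and Dichterman (1998); see Bullins, Hazan and Koren (2016) for negative results. The closest work is that of Choudhury, Verchand, Samworth and Pananjady (2026) on logistic regression with missing covariates. Their lower bound uses pairs of models that agree whenever fewer than half of a group of covariates are observed, and the binary example in Section 1 is of this kind. The dependence on the smoothness of a continuous response appears to be new.

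Several tools come from elsewhere. Lemma 1 is related to the two-point formulas for free energy differences of Hummer and Szabo (1996). The counterexamples are relatives of the function of Whitney (1935) that is nonconstant on an arc of critical points, and of the polynomial counterexamples to Sard's theorem in Kupka (1965) and Lerario, Rizzi and Tiberio (2024). The dyadic series in Lemma 4 was suggested by the example of Eyink (1994) at Onsager's exponent $1/3$. The induction in that lemma follows Hirt and Maurer (2000).

Below, $C$ denotes a positive constant that may change from line to line. It does not depend on $n$ or on the choice of densities in $\mathscr F_p(K)$.

## 3. Proof of Sufficiency in Theorems 1 and 2

Since the classes $\mathscr F_p$ decrease with $p$, it can be assumed that $p\le1$. Let $f=we^h$ and $\tilde f=\tilde we^{\tilde h}$ lie in $\mathscr F_p(K)$. Set

$$f_y=f(\cdot,y),\qquad\sigma_y=f_y-\tilde f_y,\qquad g(y)=\tilde h(\cdot,y)-h(\cdot,y).$$

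The two conditional densities coincide if $g$ is constant in $y$. Integrals in this section are over $\mathscr X$. If $f$ and $\tilde f$ give the same distribution to $(\mathbf X_S,Y)$, then by continuity $\int\chi\sigma_y=0$ for every $y$ and every bounded function $\chi$ of $\mathbf x_S$.

Given $y,z\in[0,1]$, set $\varepsilon=|z-y|^p$ and

$$u_j=h_j(\cdot,z)-h_j(\cdot,y),\qquad u=\sum_ju_j.$$

Define $\tilde u_j$ and $\tilde u$ likewise, and set $v=\tilde u-u=g(z)-g(y)$. Then $f_z=f_ye^u$, $\tilde f_z=\tilde f_ye^{\tilde u}$, and $|u_j|,|\tilde u_j|\le C\varepsilon$.

Let $k\ge2$, $r=k-1$ and $L=2r+1$. Let $\Gamma$ be the supremum of $|\int\chi\sigma_y|$ over all $y$ and all functions $\chi$ of at most $k$ covariates with $\|\chi\|_{(p)}\le1$.

**LEMMA 1.** *There is a constant $\delta_0>0$ such that*

$$\|g(z)-g(y)\|\le C\big(|z-y|^{Lp}+\Gamma^{1/2}\big),\qquad|z-y|\le\delta_0.$$

**PROOF.** The numerator of the diagonal Padé approximant to $e^t$ is

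$$Q(t)=\sum_{j=0}^r\frac{r!\,(2r-j)!}{(2r)!\,j!\,(r-j)!}\,t^j.$$

It satisfies $Q'(0)=1/2$ and $R(t):=Q(-t)e^t-Q(t)=O(|t|^L)$ as $t\to0$. Now $R(u)f_y=Q(-u)f_z-Q(u)f_y$, and the same identity holds with tildes. Subtracting and multiplying by $v$ gives

$$\begin{aligned}&\int v\big\{[Q(-u)-Q(-\tilde u)]f_z+[Q(\tilde u)-Q(u)]f_y\big\}\\&\qquad=\int v\big[R(u)f_y-R(\tilde u)\tilde f_y\big]-\int vQ(-\tilde u)\sigma_z+\int vQ(\tilde u)\sigma_y .\end{aligned}$$

For small $\varepsilon$, the mean value theorem shows that the left side is at least $\frac14\int v^2(f_z+f_y)\ge\|v\|^2/C$. The first term on the right is at most $C\varepsilon^L\|v\|$.

Since $v$ and $\tilde u$ are additive and $Q$ has degree $k-1$, each of $vQ(\pm\tilde u)$ is a sum of boundedly many functions of at most $k$ covariates, with bounded $(p)$-norms. Hence $\|v\|^2\le C\varepsilon^L\|v\|+C\Gamma$. □

Summing increments over a partition yields

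$$\sup_y\|g(y)-g(0)\|\le C\big(\delta^{Lp-1}+\Gamma^{1/2}/\delta\big),\qquad0<\delta\le\delta_0.\tag{3}$$

If $\Gamma=0$ and $p>1/L$, it follows that $g$ is constant. The endpoint requires a further argument.

**LEMMA 2.** *Suppose $p=1/L$, and $f$ and $\tilde f$ give the same distribution to $(\mathbf X_S,Y)$ for $S\in\mathscr O_k$. Then $g$ is constant.*

**PROOF.** By Lemma 1, $\|v\|\le C|z-y|=C\varepsilon^L$. Thus $g$ is a Lipschitz map into a Hilbert space, so it is differentiable almost everywhere and is the integral of its derivative. This derivative lies in the closure of the bounded additive functions. It therefore suffices to show that, for fixed $y$ and each bounded function $\psi$ of one covariate,

$$\int\psi v\tilde f_y=o(\varepsilon^L)\qquad\text{as }z\to y.\tag{4}$$

For $b=(b_1,\dots,b_M)$ with $b_j\in L_\infty[0,1]$, set

$$F(b)=\int\psi\sigma_y\prod_j[1+b_j(x_j)]=\sum_\nu F_\nu(b),$$

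where $F_\nu$ is homogeneous of degree $\nu$. Then $F_\nu=0$ for $\nu\le r$. Let $F^{(\nu)}(b)$ denote the $\nu$th derivative, a symmetric multilinear form.

From now on take $b_j=e^{u_j}-1$, so that $b=O(\varepsilon)$. Observe that

$$e^u\sigma_y=\sigma_z+\tilde f_z(1-e^{-v}).$$

For $\nu\le r$, each term of $F^{(\nu)}(b)$ is the integral of $e^u\sigma_y$ against a bounded function of at most $k$ covariates. Such a function annihilates $\sigma_z$. Consequently,

$$F(b)=\int\psi v\tilde f_y+o(\varepsilon^L),\qquad\|F^{(\nu)}(b)\|=O(\varepsilon^L),\quad1\le\nu\le r.\tag{5}$$

It remains to prove that $F(b)=o(\varepsilon^L)$.

Any sequence $z\to y$ has a subsequence along which $b/\varepsilon$ converges weak\*, coordinate by coordinate, to some $\zeta$. Products of bounded weak\* convergent sequences in distinct variables converge weak\*, since product functions span a dense subspace of $L_1$. In each term of $F^{(\nu)}(0)$ the arguments involve distinct variables. Hence one can pass to the limit in several arguments of these forms at once.

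First, $F^{(r)}(b)=F^{(r+1)}(0)[b,\cdot\,]+O(\varepsilon^2)$. Dividing by $\varepsilon$ and using (5) gives $F^{(r+1)}(0)[\zeta,\cdot\,]=0$. Therefore $F'_{r+1}(b)[\zeta]=0$.

Next, consider the polynomial

$$t\mapsto F'(tb)[\zeta]=\sum_{\nu\ge r+2}t^{\nu-1}F'_\nu(b)[\zeta].$$

By (5), its derivatives of orders $0,\dots,r-1$ at $t=1$ are $O(\varepsilon^L)$. Its coefficients of degree greater than $2r$ are also $O(\varepsilon^L)$. The remaining part is $t^{r+1}$ times a polynomial of degree less than $r$, so it is linearly determined by its derivatives of those orders at $1$. Thus all the coefficients are $O(\varepsilon^L)$.

In particular, $F'_L(b)[\zeta]=O(\varepsilon^L)$. Divide by $\varepsilon^{L-1}$ and pass to the limit to get $LF_L(\zeta)=F_L'(\zeta)[\zeta]=0$. Hence $F_L(b)=o(\varepsilon^L)$.

Finally, consider

$$t\mapsto F'(tb)[b]=\sum_{\nu\ge r+1}\nu t^{\nu-1}F_\nu(b).$$

Its derivatives of orders $0,\dots,r-1$ at $1$ are $O(\varepsilon^{L+1})$, and its coefficients of degree at least $2r$ are $o(\varepsilon^L)$. The remaining part is $t^r$ times a polynomial of degree less than $r$. As before, all the coefficients are $o(\varepsilon^L)$. Thus $F(b)=o(\varepsilon^L)$ along the subsequence, and (4) follows. □

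**LEMMA 3.** *Let $p>0$, and let $\mathscr O$ satisfy the covering condition in Theorem 2(ii). If $f$ and $\tilde f$ give the same distribution to $(\mathbf X_S,Y)$ for $S\in\mathscr O$, then $g$ is constant.*

**PROOF.** By moving functions of $y$ into $h_1$ and $\tilde h_1$, arrange that $h_j$ and $\tilde h_j$ have zero integral in $x_j$ for $j\ge2$. With $v_j=\tilde u_j-u_j$, it follows that $\|v\|^2=\sum_j\|v_j\|^2$.

Given $l$, choose $S,S'\in\mathscr O$ that contain $l$ and cover $\{1,\dots,M\}$. Write $u_S=\sum_{j\in S}u_j$. Then $e^{u_S}f_y=e^{-u_{S^c}}f_z$, and the same holds with tildes. The function $v_le^{\tilde u_S}$ depends only on $\mathbf x_S$, and $v_le^{-\tilde u_{S^c}}$ depends only on $\mathbf x_{S'}$. So $\tilde f$ can be replaced by $f$ in their integrals, which gives

$$\int v_l\big[(e^{\tilde u_S}-e^{u_S})f_y+(e^{-u_{S^c}}-e^{-\tilde u_{S^c}})f_z\big]=0.$$

The bracket equals $[v+O(\varepsilon)\sum_j|v_j|]f_y$. Summing over $l$ yields $\|v\|^2\le C\varepsilon\|v\|^2$. Hence $g(z)=g(y)$ whenever $|z-y|$ is small. □

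Lemma 3 gives sufficiency in Theorem 2(ii), and in Theorem 1 when $M\le2k-1$. Lemma 2 gives the rest of the sufficiency in Theorem 1. Its case $k=2$ gives sufficiency in Theorem 2(i), where $M=1$ is trivial.

## 4. Proof of Necessity in Theorems 1 and 2

The binary example needs a substitute for the majority function that uses very few frequencies.

Let $\Lambda_\mu$ be the set of integers, including $0$, that are sums of at most $\mu$ terms $\pm2^\nu$ with $\nu\ge0$. In a shortest representation of $\xi\ne0$, the exponents are distinct, and terms with adjacent exponents have the same sign. So the largest term is at most $2|\xi|$ in absolute value, and

$$\#(\Lambda_\mu\cap[-\lambda,\lambda])\le(2\log_2\lambda+5)^\mu,\qquad\lambda\ge1.\tag{6}$$

Given a finite set $T$, let $|\xi|$ be the maximum norm on $\mathbb Z^T$. Let $\mathscr D$ consist of the functions $D(\mathbf t)=\sum_\xi\hat D(\xi)e^{i\xi\cdot\mathbf t}$ on $\mathbb R^T$ such that $\hat D$ is supported in $\Lambda_\mu^T$ for some $\mu$ and

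$$\sum_\xi|\hat D(\xi)|(1+|\xi|)^\alpha<\infty\qquad\text{for every }0\le\alpha<1.\tag{7}$$

Say that $D$ *reads* a set $A\subset T$ if, for every real $y$, $D(\mathbf t)=e^{iy}$ whenever $t_j=y$ for all $j\in A$.

**LEMMA 4.** *Let $\mathscr A$ be a nonempty collection of nonempty subsets of $T$, any two of which intersect. Then some $D\in\mathscr D$ reads every member of $\mathscr A$.*

**PROOF.** For $z_1,z_2,z_3$ on the unit circle, set

$$G(z_1,z_2,z_3)=z_1\Big[1-\sum_{\nu\ge0}2^{-\nu-1}\big(1-(z_2/z_1)^{2^\nu}\big)\big(1-(z_3/z_1)^{2^\nu}\big)\Big].$$

If $z_2=z_1$ or $z_3=z_1$, then $G=z_1$. The identity $(1-z)^2=2(1-z)-(1-z^2)$ gives the telescoping sum

$$\sum_{\nu\ge0}2^{-\nu-1}(1-z^{2^\nu})^2=1-z,$$

so $G=z_2$ if $z_2=z_3$. Thus $G$ returns the common value of any two equal arguments. Its Fourier coefficients $\hat G(\eta)$ are supported in $\Lambda_2^3$ and satisfy (7).

Proceed by induction on $\#(\mathscr A)$. If $\#(\mathscr A)\le2$, take $D(\mathbf t)=e^{it_j}$, where $j$ is common to the members. Otherwise choose distinct $A_1,A_2,A_3\in\mathscr A$. For $j=1,2,3$, let $D_j\in\mathscr D$ read every member other than $A_j$. Note that $D_j(\mathbf 0)=1$. Set

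$$D(\mathbf t)=\sum_{\eta\in\mathbb Z^3}\hat G(\eta)D_1(\eta_1\mathbf t)D_2(\eta_2\mathbf t)D_3(\eta_3\mathbf t).$$

The frequencies of $D$ are $\eta_1\xi^1+\eta_2\xi^2+\eta_3\xi^3$, where $\xi^j$ is a frequency of $D_j$. If the $\xi^j$ lie in $\Lambda_\mu^T$, these lie in $\Lambda_{6\mu}^T$. Moreover,

$$1+\Big|\sum_j\eta_j\xi^j\Big|\le(1+|\eta|)\prod_j(1+|\xi^j|),$$

so (7) holds and $D\in\mathscr D$.

Each $A\in\mathscr A$ is read by two of the three functions, say $D_1$ and $D_2$. Since $G(e^{iy},e^{iy},z_3)=e^{iy}$ for all $z_3$, the sum $\sum_{\eta_1,\eta_2}\hat G(\eta)e^{i(\eta_1+\eta_2)y}$ equals $e^{iy}$ for $\eta_3=0$ and vanishes otherwise. Hence, if $t_j=y$ on $A$, then $D(\mathbf t)=e^{iy}D_3(\mathbf 0)=e^{iy}$. The other two cases are the same. □

**LEMMA 5.** *Let $\mathscr O$ be a design, let $l$ be an index, and let $T$ be a set of other indices. Suppose no two members of $\mathscr O$ that contain $l$, equal or not, together cover $T$. If $p<1/\#(T)$ or $\#(T)=1$, then for every $K>0$ there are two densities in $\mathscr F_p(K)$ with different $\varphi$ that give the same distribution to $(\mathbf X_S,Y)$ for all $S\in\mathscr O$.*

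**PROOF.** The collection $\mathscr A=\{T\setminus S:l\in S\in\mathscr O\}$ satisfies the hypothesis of Lemma 4. Let $D$ read its members and have frequencies in $\Lambda^T$, where $\Lambda=\Lambda_\mu$.

Suppose for now only that $p<q<1$. Let $\rho$ be the increasing bijection from $\Lambda$ onto $\mathbb Z$ with $\rho(0)=0$. It is odd, and $|\rho(\xi)|\le|\xi|$. Set $\omega(0)=1$ and $\omega(\xi)=\varepsilon_0|\xi|^{-q}$ for $\xi\neq0$. Define the real function

$$a(x,y)=\sum_{\xi\in\Lambda}\omega(\xi)\exp\big(i\xi y+2\pi i\rho(\xi)x\big).$$

By (6), $\|a-1\|_{(p)}\le C\varepsilon_0\sum_{\xi\in\Lambda\setminus\{0\}}|\xi|^{p-q}\le C\varepsilon_0$. Fix $\varepsilon_0$ so small that $a\ge1/2$ and $\|\log a\|_{(p)}\le K$.

Set $e_\xi(x)=\omega(\xi)^{-1}\exp(-2\pi i\rho(\xi)x)$. Then

$$\int_0^1a(x,y)\,dx=1,\qquad\int_0^1a(x,y)e_\xi(x)\,dx=e^{i\xi y},\qquad|e_\xi|\le C(1+|\xi|)^q.$$

Define

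$$W_\lambda(\mathbf x)=\operatorname{Re}\sum_{|\xi|\le\lambda}\hat D(\xi)\prod_{j\in T}e_{\xi_j}(x_j).$$

For $A\in\mathscr A$,

$$\int W_\lambda(\mathbf x)\prod_{j\in A}a(x_j,y)\,d\mathbf x_A=\operatorname{Re}\sum_{|\xi|\le\lambda}\hat D(\xi)\exp\Big(iy\sum_{j\in A}\xi_j\Big)\prod_{j\in T\setminus A}e_{\xi_j}(x_j).\tag{8}$$

Since $D$ reads $A$, the sum of $\hat D(\xi)\exp(iy\sum_{j\in A}\xi_j)$ over $\xi_A$ equals $e^{iy}$ if $\xi_{T\setminus A}=0$ and vanishes otherwise. Consequently, if $q\,\#(T\setminus A)<1$, the series on the right of (8) converges absolutely for $\lambda=\infty$, and its real part is $\cos y$.

Now let $p<1/\#(T)$ and choose $q\in(p,1/\#(T))$. By (7), $W_\lambda$ converges uniformly to a continuous function $W$, and

$$\int W(\mathbf x)\prod_{j\in A}a(x_j,y)\,d\mathbf x_A=\cos y,\qquad A\in\mathscr A.\tag{9}$$

If $T=\{j\}$ and $p$ is arbitrary, (9) holds instead with the smooth functions $a(x,y)=1+2\varepsilon_0\cos(y+2\pi x)$ and $W=\varepsilon_0^{-1}\cos2\pi x_j$.

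In either case, set

$$\begin{aligned}f(\mathbf x,y)&=[1+\varepsilon(2x_l-1)W(\mathbf x)]\prod_{j\in T}a(x_j,y),\\ \tilde f(\mathbf x,y)&=[1+\varepsilon(2x_l-1)\cos y]\prod_{j\in T}a(x_j,y).\end{aligned}\tag{10}$$

For small $\varepsilon>0$, both are densities in $\mathscr F_p(K)$. The first bracket serves as $w$, and the logarithm of the second serves as $\tilde h_l$.

If $l\notin S$, their $(\mathbf X_S,Y)$ marginals agree because $2x_l-1$ has integral zero. If $l\in S\in\mathscr O$, they agree by (9) with $A=T\setminus S$. Finally, $\tilde\varphi$ depends on $x_l$ and $\varphi$ does not. □

For Theorem 1 with $M\ge2k$, apply Lemma 5 with $\#(T)=2k-1$. Two sets of size $k$ that contain $l$ cover at most $2k-2$ other indices, so the hypothesis holds. This includes $k=1$, where $p$ is unrestricted.

For Theorem 2(i), take $T=\{j\}$, where $j$ and $l$ are never observed together. For Theorem 2(ii), take an index $l$ that violates the covering condition, and let $T$ consist of all other indices. This completes the proofs of Theorems 1 and 2.

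## 5. Proof of Theorem 3

Let $J$ be an integer of exact order $n^{1/(2p+d)}$. Let $B_b$ be the B-splines of degree $m+1$ on $J$ equal subintervals of $[0,1]$, with simple interior knots. They are continuously differentiable, $|B_b'|\le CJ$, and at most $m+2$ of them are nonzero at any point.

There are dual functions $B_b^*$, supported in the support of $B_b$, such that $|B_b^*|\le CJ$ and $\int B_b^*B_{b'}=\delta_{bb'}$ [Schumaker (1981), Theorem 4.41]. The operator $Ig=\sum_b(\int B_b^*g)B_b$ is local, is bounded in sup norm and reproduces polynomials of degree at most $m+1$. By Taylor's theorem,

$$\|g-Ig\|_\infty\le CJ^{-p}\|g\|_{(p)},\qquad\|(Ig)'\|_\infty\le C\|g'\|_\infty.\tag{11}$$

Suppose first that $N=1$. Let $a$ range over the sets of covariates contained in a member of $\mathscr S$. Let $V_a$ be spanned by the products, over $j\in a$, of splines in $x_j$ having integral zero, with $V_\emptyset$ the constants. Let $V$ be the orthogonal sum of these spaces, and let $\Pi$ be the orthogonal projection onto $V$ in $L_2(\mathscr X)$.

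The $V_a$-components of $g\in V$ are its ANOVA components for Lebesgue measure, so they are bounded by $C\|g\|_\infty$. Let $\phi_a(\mathbf x)$ be the vector of values of an orthonormal basis of $V_a$. Since the members of $V_a$ are piecewise polynomials in at most $d-1$ variables, $|\phi_a(\mathbf x)|^2\le CJ^{d-1}$.

Define the operator $A(y)$ on $V$ by $A(y)g=\Pi(f_yg)$. Its eigenvalues lie in $[1/C,C]$. For unit vectors $g_1,g_2$, the function $y\mapsto\langle g_1,A(y)g_2\rangle$ has bounded $(p)$-norm.

Let $\hat A_b$ be the matrix with blocks

$$n^{-1}\sum_iB_b^*(Y_i)\,\phi_a(\mathbf X_i)\phi_{a'}(\mathbf X_i)^t.$$

By Condition 3, each block can be computed from one of the available samples. Set $\hat A(y)=\sum_bB_b(y)\hat A_b$, so that $E\hat A=IA$. With $\mathbf 1$ denoting the constant function, define

$$\hat h(\cdot,y)=\int_0^y\hat A(t)^{-1}\hat A'(t)\mathbf 1\,dt.\tag{12}$$

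Set $\hat h=0$ if some $\hat A(t)$ is singular.

**LEMMA 6.** *With probability tending to one, the operator norms of $\hat A(y)^{-1}$ and $\hat A'(y)$ are at most $C$ for all $y$. Also, for each $y$ and each nonrandom $g\in V$,*

$$E\|(\hat A(y)-A(y))g\|^2\le CJ^{-2p}\|g\|_\infty^2.\tag{13}$$

**PROOF.** By (11), $\|E\hat A(y)-A(y)\|\le CJ^{-p}$ and $\|E\hat A'(y)\|\le C$.

The matrix Bernstein inequality [Tropp (2012), Theorem 1.6] concerns independent centered $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le\tau_1$. If $\sum EZ_iZ_i^t$ and $\sum EZ_i^tZ_i$ have norms at most $\tau_2$, it states that

$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\tau_2+\tau_1t/3}\Big).$$

For a block of $n(\hat A_b-E\hat A_b)$ one can take $\tau_1=CJ^d$ and $\tau_2=CnJ^d$. This is because $\int B_b^{*2}\le CJ$, the density $f$ is bounded, and the bases are orthonormal. There are $O(J)$ blocks in all. Hence, with probability tending to one,

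$$\max_b\|\hat A_b-E\hat A_b\|\le C\sqrt{J^d\log n/n}\le CJ^{-p}\sqrt{\log n}.$$

On this event, $\hat A-A$ tends to zero uniformly in $y$. Also $\|\hat A'-E\hat A'\|\le CJ^{1-p}\sqrt{\log n}$, which tends to zero because $p>1$. This proves the first assertion.

For (13), let $g_{a'}$ be a component of $g$. The total variance of $B_b^*(Y)\phi_a(\mathbf X)g_{a'}(\mathbf X)$ is at most $CJ^d\|g\|_\infty^2$. The variance term in (13) is thus at most $CJ^dn^{-1}\|g\|_\infty^2$, and the bias was bounded above. □

**LEMMA 7.** *There is a random function $\kappa$ of $\mathbf x$ alone such that $\|\hat h-h-\kappa\|=O_P(J^{-p})$.*

**PROOF.** Obtain $\theta(y)\in V$ from $h(\cdot,y)$ by applying $I$ in every covariate, and set $H=h-\theta$. Then $\|H\|_\infty\le CJ^{-p}$ and $\|\theta'(y)\|_\infty\le C$, where primes denote differentiation in $y$. By (2),

$$A'\mathbf 1=\Pi(fh')=A\theta'+[\Pi(fH)]'-\Pi(f'H).$$

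Consequently $\hat A(\hat h-\theta)'=U'+Z$, where

$$U=(\hat A-A)\mathbf 1+\Pi(fH),\qquad Z=-(\hat A-A)\theta'-\Pi(f'H).$$

By (13), $E\int_0^1(\|U(y)\|^2+\|Z(y)\|^2)\,dy\le CJ^{-2p}$. On the event in Lemma 6, integration by parts gives

$$\hat h(\cdot,y)-\theta(y)=\kappa+\hat A(y)^{-1}U(y)+\int_0^y\big(\hat A^{-1}\hat A'\hat A^{-1}U+\hat A^{-1}Z\big)\,dt,$$

with $\kappa=-\theta(0)-\hat A(0)^{-1}U(0)$. The result follows from the operator bounds in Lemma 6. □

Now let $N$ be arbitrary. For each response $y_l$ occurring in the model, regard the other responses as covariates and absorb into $w$ the components that do not involve $y_l$. Lemma 7 gives an estimate $\hat h^{(l)}$ that is within $O_P(J^{-p})$ of $h$, up to a function not involving $y_l$. Such a function has no ANOVA component containing $y_l$.

For each subset of a member of $\mathscr S$ that contains a response, choose one such response $y_l$. Estimate the corresponding ANOVA component of $h$ by that of $\hat h^{(l)}$. Truncate this estimate at a constant that bounds the true component throughout $\mathscr F_p(K)$, which does not increase the error.

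Let $\bar h$ be the sum of these estimates, and let $h^\circ$ be the sum of the components they estimate. Then $h-h^\circ$ depends only on $\mathbf x$, and $\|\bar h-h^\circ\|=O_P(J^{-p})$. Since both functions are uniformly bounded,

$$|c(\mathbf x;\bar h)-c(\mathbf x;h^\circ)|\le C\int|\bar h-h^\circ|\,d\mathbf y.\tag{14}$$

Hence $\hat\varphi=\bar h-c(\cdot\,;\bar h)$ satisfies $\|\hat\varphi-\varphi\|=O_P(J^{-p})$. All bounds are uniform over $\mathscr F_p(K)$, so Theorem 3 is proven.

## 6. Proof of Theorem 4

For $f,\tilde f\in\mathscr F_p(K)$, let $\Delta$ be the supremum, over $S\in\mathscr O_k$ and boxes in $[0,1]^{k+1}$, of the absolute difference between the probabilities that $(\mathbf X_S,Y)$ falls in the box.

**LEMMA 8.** *If $1/L<p\le1$, then $\|\tilde\varphi-\varphi\|\le C\Delta^{(Lp-1)/[2L(k+2)]}$.*

**PROOF.** Use the notation of Section 3. Let $\chi$ be a function of $k$ covariates with $\|\chi\|_{(p)}\le1$, and let $1/\eta$ be a positive integer. In $\int\chi\sigma_y$, replace $\chi$ by a step function on $\eta^{-k}$ cubes of side $\eta$. Replace $\sigma_y$ by its average over an interval of length $\eta$ containing $y$. These changes cost at most $C\eta^p$, so

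$$\Gamma\le C(\eta^p+\eta^{-k-1}\Delta).$$

Taking $\eta$ of order $\Delta^{1/(k+2)}$ gives $\Gamma\le C\Delta^{p/(k+2)}$.

In (3), take $\delta$ to be a small constant times $\Gamma^{1/(2Lp)}$, or let $\delta\to0$ if $\Gamma=0$. Then $\sup_y\|g(y)-g(0)\|\le C\Gamma^{(Lp-1)/(2Lp)}$. Since $h+g-g(0)$ normalizes to $\tilde\varphi$, the argument for (14) completes the proof. □

Boxes form a Vapnik–Chervonenkis class. So the empirical distributions of the samples are within $O_P(n^{-1/2})$ of the true ones in the distance above, uniformly in $f$. From a countable $L_1$-dense subset of $\mathscr F_p(K)$, select the first $\tilde f$ whose distance to the empirical distributions is within $1/n$ of the infimum. Then $\Delta=O_P(n^{-1/2})$, and (i) follows from Lemma 8 with $\hat\varphi=\tilde\varphi$.

To prove (ii), choose $q\in(p,1/(k-1))$ and $\alpha\in((k-1)q,1)$ such that

$$(Lq-\alpha)/(2kq)<\gamma.$$

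Use the construction in Lemma 5 with $\mathscr O=\mathscr O_k$ and $\#(T)=L$, but keep $\lambda\ge1$ finite. Since $Lq>1>\alpha$, (7) gives

$$\|W_\lambda\|_\infty\le C\lambda^{Lq-\alpha}.$$

Every $A\in\mathscr A$ has $\#(T\setminus A)\le k-1$. Hence, by (7) again, the right side of (8) differs from $\cos y$ by at most $C\lambda^{(k-1)q-\alpha}$.

Define $f$ and $\tilde f$ by (10), with $W_\lambda$ in place of $W$ and $\varepsilon=\varepsilon_1\lambda^{\alpha-Lq}$. For a small constant $\varepsilon_1$, both lie in $\mathscr F_p(K)$. Their observable marginal densities are bounded away from zero and differ uniformly by at most

$$C\varepsilon\lambda^{(k-1)q-\alpha}\le C\lambda^{-kq}.$$

Take $\lambda=(n\log n)^{1/(2kq)}$. The Kullback–Leibler divergence between the two distributions of the data is then at most $Cn\lambda^{-2kq}=C/\log n$. Their total variation distance therefore tends to zero.

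On the other hand, $\tilde\varphi-\varphi$ equals $\log[1+\varepsilon(2x_l-1)\cos y]$ plus a function of $\mathbf x$. Since $\cos y$ is not constant,

$$\|\tilde\varphi-\varphi\|\ge\varepsilon/C>2n^{-\gamma}$$

for large $n$. No estimate can be within $n^{-\gamma}$ of both functions. The two error probabilities thus sum to at least $1-o(1)$, which proves (ii).
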